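# A COMPARISON APPROACH TO THE KANBAN EQUIVALENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we give a short proof of the main theorem of Bitran and Chang: their deterministic Kanban model for a capacitated assembly tree and an associated integer linear program admit the same Kanban allocations and have the same optima. The same argument also yields their mixed integer formulation for the container-for-container case.

## 1. INTRODUCTION

The Kanban system controls production with cards. A stage may fill a container only when it holds a free card, and a card is freed when the next stage opens a container. Once management has distributed the cards, production follows a fixed rule. The planning problem is to find the cheapest distribution under which the final assembly never runs short.

Bitran and Chang [3] modeled this problem as a nonlinear integer program (M). Their main result, Theorem 3.1, says that (M) can be replaced by an integer linear program (M0), although a solution of (M0) need not obey the Kanban rule.

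### 1.1 Summary of the Argument

Suppose that some plan meets the final schedule with a given set of cards. Call a stage *late* in a period if, under the Kanban rule, its cumulative output is below both the plan and its quota.

A late stage has been stopped by a lack of cards, capacity, or material. In the first case its successor was late in the previous period. In the second it was itself late in the previous period. In the third one of its suppliers is late. Lateness can therefore never begin, and the Kanban rule meets the final schedule as well.

### 1.2 Purposes of the Paper

The proof in [3] passes through a third system, in which the Kanban rule is relaxed to inequalities. One lemma, stated there without proof, connects that system with (M). A second lemma connects it with (M0) by truncating a plan at the quotas, checking the constraints again, and constructing the remaining variables. These remarks refer to the working paper; we have not consulted the journal version [4], and we know of no other proof.

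The purpose of this paper is to give a complete proof that needs no third system and modifies no plan. We keep three ingredients from Appendix 1 of [3]: the formula for the cumulative number of detached cards, two inequalities for the quotas, and the idea of measuring against the smaller of plan and quota.

The general technique is also known. Recursions for cumulative counts are standard for timed event graphs, as in Baccelli, Cohen, Olsder, and Quadrat [2]. Allamigeon, Boyet, and Gaubert [1] use such recursions with floor functions. Hochbaum and Naor [7] studied integer programs with monotone two-variable inequalities. Comparing two evolutions at a first violation is the method by which Bond and Levine [5], following Diaconis and Fulton [6], prove their least action principle.

Our contribution is to put (M) and (M0) in a form where this method applies and the quota is handled by the same step as the plan. No result from these works is assumed.

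## 2. MODEL DESCRIPTION

We use the model of [3], with its conventions of zero production lead time and a one-period delay for returning cards. The stages $0,1,\ldots,N$ form a tree rooted at the final stage $0$. Stage $n\ge1$ supplies stage $s(n)<n$, and $P(n)$ is the set of suppliers of $n$. Unless we say otherwise, $n=1,\ldots,N$ and $t=1,\ldots,T$.

**Parameters**

- $\alpha^n$ = container size at stage $n\ge0$, a positive integer.
- $e^{n,s(n)}$ = units of item $n$ in one unit of item $s(n)$, a positive integer.
- $\beta^n_t$ = capacity in containers, a nonnegative integer or $\infty$.
- $V^n_0$ = initial full containers, a nonnegative integer.
- $W^n_0$ = initial loose units, an integer with $0\le W^n_0<\alpha^n$.
- $X^0_t$ = containers required at the final stage, a nonnegative integer.
- $C^n$ = value of a full container.

We abbreviate $E^n=e^{n,s(n)}\alpha^{s(n)}/\alpha^n$ and $w^n=W^n_0/\alpha^n\in[0,1)$. The quotas are

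$$Q^0=\sum_{t=1}^T X^0_t,\qquad Q^n=\max\{0,\lceil E^nQ^{s(n)}-V^n_0-w^n\rceil\}.$$

**Variables**

- $U^n_0$ = cards injected at the start. We write $\langle U_0\rangle=\langle U^1_0,\ldots,U^N_0\rangle$.
- $X^n_t,\ Y^n_t$ = containers produced and cards detached in period $t$.
- $U^n_t,\ V^n_t,\ W^n_t$ = waiting cards, full containers, and loose units after period $t$.

For every stage, including stage $0$, let $x^n_t=\sum_{\tau=1}^tX^n_\tau$ and $x^n_0=0$. The constraints are

$$U^n_t=U^n_{t-1}+Y^n_{t-1}-X^n_t,\tag{2.1}$$

$$V^n_t=V^n_{t-1}+X^n_t-Y^n_t,\tag{2.2}$$

$$X^n_t=\min\left\{U^n_{t-1}+Y^n_{t-1},\ \ \beta^n_t,\ \ \left\lfloor\frac{\alpha^kV^k_{t-1}+W^k_{t-1}+\alpha^kX^k_t}{\alpha^kE^k}\right\rfloor\ (k\in P(n)),\ \ Q^n-x^n_{t-1}\right\},\tag{2.3}$$

$$\alpha^kV^k_{t-1}+W^k_{t-1}+\alpha^kX^k_t\ge\alpha^kE^kX^0_t\qquad(k\in P(0)),\tag{2.4}$$

$$Y^n_t=\lceil E^nX^{s(n)}_t-W^n_{t-1}/\alpha^n\rceil,\qquad Y^n_0=0,\tag{2.5}$$

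$$W^n_t=W^n_{t-1}+\alpha^nY^n_t-\alpha^nE^nX^{s(n)}_t,\tag{2.6}$$

$$U^n_0\in\{0,1,2,\ldots\}.\tag{2.7}$$

Model (M) minimizes, subject to (2.1)–(2.7), the cost

$$\sum_{n=1}^NC^n\,[U^n_0+V^n_0+1-1/\alpha^n].\tag{2.8}$$

## 3. MODEL SOLUTION

Values for some of the variables are called *feasible* (*optimal*) in a model if they extend to a feasible (optimal) solution of it.

### 3.1 Transformation

Fix $\varepsilon$ with $0<\varepsilon<\min_{1\le n\le N}1/\alpha^n$. Model (M0) minimizes (2.8) subject to

$$w^n+V^n_0+x^n_t-E^nx^{s(n)}_t\ge0,\tag{3.1}$$

$$U^n_0-x^n_t+E^nx^{s(n)}_{t-1}-w^n+1-\varepsilon\ge0,\tag{3.2}$$

$$0\le X^n_t\le\beta^n_t,\qquad X^n_t\text{ integer},\tag{3.3}$$

$$U^n_0\in\{0,1,2,\ldots\}.\tag{3.4}$$

**Theorem 3.1** (Bitran and Chang [3]). *A vector $\langle U_0\rangle$ is feasible in (M) exactly when it is feasible in (M0). Consequently, either both models are feasible or neither is, and their optimal vectors $\langle U_0\rangle$ and optimal values coincide.*

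### 3.2 Comparison of Schedules

Fix a nonnegative integer vector $\langle U_0\rangle$. A *schedule* is an array $z=(z^n_t)$, $0\le n\le N$, $0\le t\le T$, with $z^n_0=0$ and with $z^0_t=x^0_t$ prescribed by the final stage. Define the nondecreasing functions

$$f_n(r)=U^n_0+\lceil E^nr-w^n\rceil,\qquad g_n(r)=\lfloor(V^n_0+w^n+r)/E^n\rfloor.$$

The cards, the capacity, and the materials limit cumulative output to

$$B^n_t(z)=\min\left\{f_n(z^{s(n)}_{t-1}),\ \ z^n_{t-1}+\beta^n_t,\ \ g_k(z^k_t)\ (k\in P(n))\right\}.$$

Order the pairs $(n,t)$ by increasing $t$, and within a period by decreasing $n$. The proof rests on one observation: **each term of $B^n_t(z)$ is a nondecreasing function of a single earlier entry of $z$.**

In particular, the recursion

$$x^n_t=\min\{B^n_t(x),\,Q^n\}\tag{3.5}$$

determines a unique schedule $x$, which is integral. We call it the *run*. We also consider the conditions

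$$z^n_{t-1}\le z^n_t\le B^n_t(z),\tag{3.6}$$

$$z^0_t\le g_k(z^k_t)\qquad(k\in P(0)).\tag{3.7}$$

The theorem follows from two lemmas. The first is a change of variables, and the second is the comparison.

**Lemma 3.1.**

*(a) $\langle U_0\rangle$ is feasible in (M) if and only if the run satisfies (3.7).*

*(b) $\langle U_0\rangle$ is feasible in (M0) if and only if some integral schedule satisfies (3.6) and (3.7).*

(See Appendix 1 for the proof.)

**Lemma 3.2.**

*(a) The run satisfies (3.6).*

*(b) If some schedule satisfies (3.6) and (3.7), then the run satisfies (3.7).*

(See Appendix 2 for the proof.)

[Proof of Theorem 3.1] By Lemma 3.2, the two criteria in Lemma 3.1 are equivalent. Hence the models have the same feasible vectors $\langle U_0\rangle$. Their common objective (2.8) depends only on $\langle U_0\rangle$, so their optimal vectors and values also agree. □

## 4. MODEL SPECIALIZATION

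The comparison does not require the plan to be integral. This gives another theorem of [3] without the rounding argument used there. Let model (M1) minimize (2.8), over real $X^n_t$ and nonnegative integers $U^n_0$, subject to

$$x^{s(n)}_t\le V^n_0+x^n_t,\qquad x^n_t\le U^n_0+x^{s(n)}_{t-1},\qquad 0\le X^n_t\le\beta^n_t.\tag{4.1}$$

**Theorem 4.1** (Bitran and Chang [3]). *If $E^n=1$ for every $n$, then (M0) and (M1) agree in their feasible vectors $\langle U_0\rangle$, their optimal vectors $\langle U_0\rangle$, and their optimal values.*

(See Appendix 3 for the proof.)

## 5. CONCLUSION

In this paper we have written (M) and (M0) as the equality and inequality forms of one monotone recursion, with a quota added to the first. Their equivalence then comes from the fact that no stage can be the first to be late. The argument relies on each supplier having a single successor. Distribution settings, where successors compete for one stock, are not covered.

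## APPENDIX 1: Proof of Lemma 3.1

[Proof] (a) For any $X$, equations (2.1), (2.2), (2.5), and (2.6) simply define $U,V,W,Y$. It remains to translate (2.3) and (2.4).

Let $y^n_t=\sum_{\tau=0}^tY^n_\tau$, which is an integer. Summing (2.6) gives $W^n_{t-1}/\alpha^n=w^n+y^n_{t-1}-E^nx^{s(n)}_{t-1}$. Substitution in (2.5) yields

$$y^n_t=\lceil E^nx^{s(n)}_t-w^n\rceil,$$

and this also holds for $t=0$. Summing (2.1), we obtain

$$U^n_{t-1}+Y^n_{t-1}=f_n(x^{s(n)}_{t-1})-x^n_{t-1}.\tag{A.1}$$

Next add $\alpha^k$ times (2.2) to (2.6), both at stage $k$, and sum over periods. This gives

$$\frac{\alpha^kV^k_{t-1}+W^k_{t-1}+\alpha^kX^k_t}{\alpha^kE^k}=\frac{V^k_0+w^k+x^k_t}{E^k}-x^{s(k)}_{t-1}.\tag{A.2}$$

By (A.1) and induction on $t$, every solution of (2.3) is integral. For integral $X$, the floor of (A.2) is $g_k(x^k_t)-x^{s(k)}_{t-1}$. Adding $x^n_{t-1}$ to both sides therefore turns (2.3) into (3.5). Likewise, (A.2) turns (2.4) into (3.7) for $x$.

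(b) Let $X$ be integral. Constraint (3.1) is equivalent to $x^{s(n)}_t\le g_n(x^n_t)$.

For an integer $m$ and a multiple $r$ of $1/\alpha^n$, the choice of $\varepsilon$ gives

$$m\le r+1-\varepsilon\iff m<r+1\iff m\le\lceil r\rceil.$$

Taking $m=x^n_t-U^n_0$ and $r=E^nx^{s(n)}_{t-1}-w^n$ shows that (3.2) is equivalent to $x^n_t\le f_n(x^{s(n)}_{t-1})$.

Finally, (3.3) reads $x^n_{t-1}\le x^n_t\le x^n_{t-1}+\beta^n_t$. Together these inequalities are (3.6) and (3.7). □

## APPENDIX 2: Proof of Lemma 3.2

[Proof] (a) By (3.5), we need only show that $x^n_{t-1}\le x^n_t$. We use induction along the order of the pairs. Stage $0$ is nondecreasing by hypothesis, and we set $x^m_{-1}=0$ for all $m$. For $k\in P(n)$,

$$x^n_{t-1}\le f_n(x^{s(n)}_{t-2})\le f_n(x^{s(n)}_{t-1}),\qquad x^n_{t-1}\le g_k(x^k_{t-1})\le g_k(x^k_t),\qquad x^n_{t-1}\le Q^n.$$

In each of the three, the first inequality comes from (3.5) in period $t-1$, or, when $t=1$, from $f_n(0),\,g_k(0),\,Q^n\ge0$. The others come from the induction hypothesis. Since also $\beta^n_t\ge0$, every term of the minimum defining $x^n_t$ is at least $x^n_{t-1}$.

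(b) The quotas satisfy

$$Q^{s(n)}\le g_n(Q^n),\qquad Q^n\le f_n(Q^{s(n)}).\tag{A.3}$$

The first inequality holds because $Q^n\ge E^nQ^{s(n)}-V^n_0-w^n$ and $Q^{s(n)}$ is an integer. The second holds because $\lceil E^nQ^{s(n)}-w^n\rceil$ is at least as large as both terms of the maximum defining $Q^n$.

Let $z$ satisfy (3.6) and (3.7). Call $(n,t)$ *late* if $x^n_t<z^n_t$ and $x^n_t<Q^n$. No pair with $n=0$ or $t=0$ is late, since $x=z$ there.

Suppose that $(n,t)$ is the first late pair. Since $x^n_t<Q^n$, the minimum in (3.5) is attained by a term of $B^n_t(x)$. Thus $x^n_t=h(x^m_\tau)$, where $(m,\tau)$ is an earlier pair and $h$ is one of the nondecreasing functions $f_n$, $r\mapsto r+\beta^n_t$, or $g_k$. By (3.6), (A.3), and $\beta^n_t\ge0$,

$$h(x^m_\tau)<z^n_t\le h(z^m_\tau),\qquad h(x^m_\tau)<Q^n\le h(Q^m).$$

Hence $x^m_\tau<z^m_\tau$ and $x^m_\tau<Q^m$. So $(m,\tau)$ is late, a contradiction.

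It follows that, for each $k\in P(0)$ and each $t$, either $x^k_t\ge z^k_t$ or $x^k_t\ge Q^k$. Both $g_k(z^k_t)$ and $g_k(Q^k)$ are at least $x^0_t$, by (3.7), (A.3), and $Q^0\ge x^0_t$. Therefore $g_k(x^k_t)\ge x^0_t$. □

## APPENDIX 3: Proof of Theorem 4.1

[Proof] When $E^n=1$, we have $f_n(r)=U^n_0+r$ and $g_n(r)=V^n_0+r$ at integers $r$. Redefine $f_n$ and $g_n$ by these formulas for all real $r$. The run, Lemma 3.1, and (A.3) involve only integer arguments, so they are unaffected. The functions remain nondecreasing, so the proof of Lemma 3.2 still applies.

Now (4.1) is exactly (3.6)–(3.7) for real schedules. By Lemma 3.2, if a real schedule satisfies these conditions, then so does the run, which is integral. By Lemma 3.1(b), the two models thus have the same feasible vectors $\langle U_0\rangle$. They share the objective (2.8), so their optima agree. □
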